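\documentclass{article}
\usepackage[a4paper, left=30mm, right=20mm, top=20mm, bottom=20mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\E}{\mathbb{E}}

\title{Public Data in Games with Uncertainty \\
\large Persistent Disbelief and the Price of Precision \\ in the Extended Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
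By Konczer's ``No Fictional Faith'' theorem, a player to whom the uncertain parameter matters keeps at least two states in the support of her emergent prior. We show that the number two cannot be improved even when the players share arbitrarily accurate public data, and that the exclusion of states can decide the outcome. For every $K\ge3$ there is an open set of two-player games with $K$ states in which, for suitable coins tossed a random number of times, every Extended Equilibrium prior vanishes on $K-2$ states. Any pure or regular Nash equilibrium of a finite game with at least two actions per player can be made the only limiting outcome, by adding two states which such data refute.

We also find the worst-case size of the effect. If an experiment has $m$ signals and Bhattacharyya error $\varepsilon$, then some Extended Equilibrium misses a prescribed strict Nash equilibrium of the true state with probability $O(\min\{1,m\varepsilon\})$. With two states the bound is $O(\min\{1,\sqrt m\,\varepsilon\})$. Games with two players and two actions each attain both orders, for all large $m$ and all $\varepsilon$. For a single player, or for fixed priors of full support, the bound is $O(\varepsilon)$ whatever $m$ is.
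\end{abstract}

\section{Introduction}

In this paper, the players of a game with uncertainty will be shown a public signal before they act. We will ask whether accurate data make their emergent priors admit the true state, and whether the players can then reach the strict Nash equilibria of that state.

The setting is the Extended Equilibrium of Konczer \cite{Konczer}, which grew out of \cite{Statistical} and is closely related to the minimax-regret equilibrium of \cite{HB}. The ``No Fictional Faith'' theorem of \cite{Konczer} forbids a prior concentrated on one state if the parameter matters. An example in the same paper shows that a state may still get probability $0$. It is suggested there, with single-player problems in view, that collecting data may prevent the exclusion of states which could affect our actions.

For one player, exclusion is indeed harmless under accurate data. For two or more players we prove the following.

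\begin{itemize}
\item \emph{Persistent Disbelief} (Theorem~\ref{thm:disbelief}). Under two conditions on the Nash equilibria of the states, and for suitable coins tossed a random number of times, every player excludes all but two states in every extended equilibrium. This holds however large the expected sample is. As a consequence, two added states can select any pure or regular Nash equilibrium of the true game, provided that each player has at least two actions (Corollary~\ref{cor:selection}).
\item \emph{The Price of Precision} (Theorem~\ref{thm:price}). Consider experiments with a large number $m$ of signals and with error $\varepsilon$. In the worst case, the best extended equilibrium misses a strict Nash equilibrium with probability of order $\min\{1,\sqrt m\,\varepsilon\}$ for two states, and of order $\min\{1,m\varepsilon\}$ for any fixed larger number of states.
\end{itemize}

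The main lower bound comes from one observation. A state stays in a player's prior only if it causes her maximal regret. But a player has no regret about an opportunity which her partners would not have joined. So the player most inclined to believe in the opportunity regrets it only on the few signals which leave her undecided, and this regret can be too small. The upper bounds use Kakutani's theorem, with a quantitative form of ``No Fictional Faith''.

\section{A fictional story with a forecaster}

The following story contains the main mechanism. It is solved exactly in Section~\ref{sec:example}.

\begin{example}[Two allies and the forecaster]
Two allied generals are camped by a river below a mountain pass. Each must decide whether to march or to stay, and they want exactly the same things. In a flood, only a marching army survives. In a storm, only an army which stays survives. In calm weather they win the war if both march, keep a modest position if both stay, and are beaten if they split up.

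Neither general has a prior for the weather, but they listen together to an excellent forecaster. Before a flood or a storm she almost always names it, although once in a hundred times she is silent. Before a calm day she always announces calm, and adds a grade of confidence between $1$ and $600$. False announcements of calm are very rare, and each further grade makes them four times rarer.

The forecaster announces calm, with the highest grade. Will the generals march?
\end{example}

They will not, in any extended equilibrium. If the forecaster kept her grades to herself, there would be an equilibrium in which each marches with probability above $0.997$.

\section{Definitions and notation}

\subsection{Games with public data}

A \emph{game with uncertainty} $G=\langle N,\underline{\mathcal A},\Theta,\underline U\rangle$ has $N$ players, finite action sets $\mathcal A_i$, a finite set $\Theta$ of $K\ge2$ states, and utilities $U_i(\underline a;\theta)$. We scale the utilities to $[0,1]$ and extend them multilinearly to $X=\prod_i\Delta(\mathcal A_i)$. The regret of player $i$ at $x\in X$ in state $\theta$ is
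\begin{equation}
r_i(x;\theta)=\max_{b\in\mathcal A_i}U_i(b,x_{-i};\theta)-U_i(x;\theta)\in[0,1].
\end{equation}
The set $\NE(\theta)$ of Nash equilibria of state $\theta$ is the common zero set of the $r_i(\cdot\,;\theta)$. The distance between two profiles is the sum of the total variation distances of their components. In this metric $U_i$ is $1$-Lipschitz and $r_i$ is $2$-Lipschitz.

\begin{definition}[Experiment and its error]
An experiment $\mathcal E$ is a finite signal set $S$ with distributions $P_\theta\in\Delta(S)$ for $\theta\in\Theta$. Expectation under $P_\theta$ is written $\E_\theta$. The Bhattacharyya overlaps and the \emph{error} of $\mathcal E$ are
\begin{equation}
h(\theta,\eta)=\sum_{s\in S}\sqrt{P_\theta(s)P_\eta(s)},\qquad
\varepsilon(\mathcal E)=\sum_{\{\theta,\eta\}}h(\theta,\eta),
\end{equation}
where the last sum is over unordered pairs of distinct states.
\end{definition}

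Since $P_\theta(P_\eta\ge P_\theta)\le h(\theta,\eta)$, the maximum likelihood guess of the state is wrong with probability at most $\varepsilon(\mathcal E)$ in every state.

\begin{definition}[Growing sample]
Give each state a coin with bias $p_\theta\in(0,1)$, all biases being distinct. In the experiment $\mathcal C_T$, a sample size $t$ is drawn uniformly from $\{0,\dots,T-1\}$ and the coin of the true state is tossed $t$ times. The signal is $t$ together with the number of heads.
\end{definition}

The overlap for one toss is $\rho_{\theta\eta}=\sqrt{p_\theta p_\eta}+\sqrt{(1-p_\theta)(1-p_\eta)}\le1-(p_\theta-p_\eta)^2/4$. Therefore in $\mathcal C_T$
\begin{equation}\label{eq:coin}
h(\theta,\eta)=\frac1T\sum_{t<T}\rho_{\theta\eta}^{\,t}\le\frac4{T(p_\theta-p_\eta)^2},
\end{equation}
and for fixed coins the error is $O(1/T)$.

\begin{definition}[Game with public data]
In the game with uncertainty $G^{\mathcal E}$, an action of player $i$ is a rule $b_i:S\to\mathcal A_i$. Her utility in state $\theta$ is $\E_\theta\,U_i(b_1(s),\dots,b_N(s);\theta)$.
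\end{definition}

A mixed strategy in $G^{\mathcal E}$ matters only through its marginals $\sigma_i(s)\in\Delta(\mathcal A_i)$, and we identify it with them. The best rule for a known state can be chosen signal by signal. So the expected regrets of \cite{Konczer} become
\begin{equation}
\ER_i(\theta)=\E_\theta\,r_i(\sigma(s);\theta),\qquad \ER_i^*=\max_\theta\ER_i(\theta).
\end{equation}

\subsection{Extended Equilibrium}

For $G^{\mathcal E}$, the definition in \cite{Konczer} takes the following form.

\begin{definition}[Extended Equilibrium]
Strategies $\sigma_i$ and priors $\pi_i\in\Delta(\Theta)$ form an extended equilibrium if, for every player $i$:
\begin{itemize}
\item[(E1)] at every signal $s$, $\sigma_i(s)$ minimizes $x_i\mapsto\sum_\theta\pi_i(\theta)P_\theta(s)\,r_i(x_i,\sigma_{-i}(s);\theta)$;
\item[(E2)] $\ER_i(\theta)=\ER_i^*$ for every $\theta\in\supp\pi_i$.
\end{itemize}
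\end{definition}

Condition (E1) is the same as maximizing subjective expected utility. An extended equilibrium exists because $G^{\mathcal E}$ is finite \cite{Konczer}. Each $\ER_i(\theta)$ is affine in $\sigma_i$. By the minimax theorem, $\sigma_i$ therefore minimizes $\ER_i^*$ against $\sigma_{-i}$ if and only if (E1) and (E2) hold for some $\pi_i$.

\begin{lemma}[Quantitative No Fictional Faith]\label{lem:basic}
Suppose that player $i$ satisfies (E1) and (E2) against arbitrary strategies of the others. Then for all $s$ and $\theta$
\begin{equation}\label{eq:point}
\pi_i(\theta)P_\theta(s)\,r_i(\sigma(s);\theta)\le\sum_{\eta\ne\theta}\pi_i(\eta)P_\eta(s),
\end{equation}
and
\begin{equation}\label{eq:faith}
\ER_i^*\le\sum_{\{\theta,\eta\}}\sqrt{\pi_i(\theta)\pi_i(\eta)}\;h(\theta,\eta)\le\frac{\varepsilon(\mathcal E)}2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s$ and write $w_\eta=\pi_i(\eta)P_\eta(s)$. Comparing $\sigma_i(s)$ in (E1) with a best reply for state $\theta$ gives
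\[
\sum_\eta w_\eta\,r_i(\sigma(s);\eta)\le\sum_{\eta\ne\theta}w_\eta .
\]
This implies \eqref{eq:point}. If $\theta$ maximizes $w_\theta$, the right side is at most $\sum_{\eta\neq\theta}\sqrt{w_\theta w_\eta}$. By (E2), the left side sums over $s$ to $\ER_i^*$. This gives \eqref{eq:faith}.
\end{proof}

In particular a pure prior forces $\ER_i^*=0$, which is the core of ``No Fictional Faith''.

\subsubsection{Concrete example}\label{sec:example}

\begin{example}[Extended equilibrium of the two allies]
List the actions as (Stay, March). The common utility of the generals is
\[
U(\cdot\,;\text{Flood})=\begin{bmatrix}0&1/2\\1/2&1\end{bmatrix},\quad
U(\cdot\,;\text{Storm})=\begin{bmatrix}1&1/2\\1/2&0\end{bmatrix},\quad
U(\cdot\,;\text{Calm})=\begin{bmatrix}1/10&0\\0&1\end{bmatrix}.
\]
With $q=\sum_{j=1}^{600}4^{-j}/600<1/1800$, the forecast has the following distributions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
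\begin{tabular}{|l||c|c|c|c|}
\hline
State & ``Flood'' & silence & ``Storm'' & ``Calm, grade $j$'' \\
\hline
Flood & $99/100$ & $1/100$ & $0$ & $0$\\
Storm & $0$ & $1/100$ & $99/100-q$ & $4^{-j}/600$\\
Calm & $0$ & $0$ & $0$ & $1/600$\\
\hline
\end{tabular}
\end{center}

Take any extended equilibrium. After silence, a general's regrets in Flood and in Storm add up to $1/2$. Hence $\ER_i^*\ge1/400$ for both. Since $h(\text{Flood},\text{Calm})=0$, inequality \eqref{eq:faith} gives $\pi_i(\text{Storm})>0$.

Let $i$ be a general with the larger ratio $\lambda=\pi_i(\text{Calm})/\pi_i(\text{Storm})$, and suppose that $\lambda>0$. After grade $j$, his odds of Calm against Storm are $z_j=\lambda4^j$, and his ally's odds are no larger. If $z_j<1/2$, both stay, so he has no regret in Calm. If $z_j\ge1/2$, then (E1) bounds his regret in Calm by $1/(2z_j)$, because regrets in Storm never exceed $1/2$. Thus
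\[
\ER_i(\text{Calm})\le\frac1{600}\Big(1+\frac14+\frac1{16}+\dots\Big)=\frac1{450}<\frac1{400},
\]
contrary to (E2). So both generals give Calm probability $0$, and they stay after every announcement of calm.

By \eqref{eq:faith}, Flood is also in both supports. Conditions (E1) and (E2) now determine the rest. The generals march after ``Flood'', stay after ``Storm'' and toss fair coins after silence. Their priors are $(1/2,1/2,0)$.
\end{example}

\begin{remark}
Suppose that the grades are suppressed. The equation $y(1-11y/10)=1/400+q(1-y)/4$ has a root $y\in(0,0.003)$. Let each general stay with probability $y$ after ``Calm'', march with probability $1/2-50q(1-y)$ after silence, and act as before otherwise. All three expected regrets are then equal, and (E1) holds for the prior proportional to $(1,1,q/(2-11y/5))$. So the less informative forecast admits an almost efficient extended equilibrium.
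\end{remark}

\section{Persistent disbelief}

In the next definition, the states $-1$, $0$ and $1$ play the roles of Flood, Storm and Calm.

\begin{definition}[Shadowed game]
A game with uncertainty with states $\Theta=\{-1,0,1,\dots,K-2\}$, $K\ge3$, is \emph{shadowed} if:
\begin{itemize}
\item[(S1)] $\NE(0)\subseteq\NE(\theta)$ for every $\theta\ge1$;
\item[(S2)] $r_i(x;-1)>0$ for every player $i$ and every $x\in\NE(0)$.
\end{itemize}
\end{definition}

The game of the two allies, with $K-2$ copies of Calm, is shadowed. So is every game near it: Stay remains strictly dominant in state $0$, March remains strictly dominant in state $-1$, and (Stay, Stay) remains a strict equilibrium of the other states. Thus the shadowed games contain a nonempty open set for every $K\ge3$.

\begin{theorem}[Persistent Disbelief]\label{thm:disbelief}
Fix a shadowed game $G$ and distinct biases $p_0,\dots,p_{K-2}\in(0,1)$, of which $p_0$ is the smallest. There are $\delta_0,C>0$ with the following property. If $p_{-1}=p_0-\delta$ with $0<\delta\le\delta_0$, and $T\ge C/\delta^2$, then every extended equilibrium of $G^{\mathcal C_T}$ satisfies
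\begin{equation}
\boxed{\ \supp\pi_i=\{-1,0\}\quad\text{for every player } i\ }
\end{equation}
and
\begin{equation}
\E_\theta\dist\big(\sigma(s),\NE(0)\big)\le\frac{C}{\delta T}\qquad\text{for every }\theta\ge1 .
\end{equation}
\end{theorem}

The coins stay fixed as $T\to\infty$, so the error of the experiment tends to $0$. To prove the theorem, we first give a criterion which applies to general experiments.

Put $f(x)=\max_jr_j(x;0)$ and $D(x)=\dist(x,\NE(0))$. These are continuous semialgebraic functions with the same zero set on the compact semialgebraic set $X$. For such a pair, the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives constants $C_0\ge1$ and $\alpha>0$ with $D\le C_0f^\alpha$. Since $f\le1$, we may take $\alpha\le1/2$. By (S1),
\begin{equation}\label{eq:loj}
r_i(x;\theta)\le2D(x)\le2C_0f(x)^\alpha\qquad(\theta\ge1).
\end{equation}
By (S2) and compactness, there is $\gamma\in(0,1]$ such that
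\begin{equation}\label{eq:gamma}
f(x)\le\gamma\implies r_i(x;-1)\ge\gamma\ \text{ for all } i.
\end{equation}
Set $M=N/\gamma$. All these constants depend only on the game.

\begin{definition}[Auxiliary quantities]
Consider an experiment in which $P_0(s)>0$ whenever $P_\theta(s)>0$ for some $\theta\ge1$. Write $h=h(-1,0)$ and $H=\varepsilon(\mathcal E)-h$, and define
\begin{align}
\beta&=\min\{P_{-1}(F):F\subseteq S,\ P_0(F)\ge1-Mh\},\\
Q&=\max_{\theta\ge1}\ \sup_{\ell\in\mathbb R}\ P_\theta\big(\ell\le\log(P_\theta/P_0)\le\ell+1\big),\\
V&=\max_{\theta\ge1}\ \E_\theta\big[(P_{-1}/P_0)^\alpha\big].
\end{align}
\end{definition}

Here $\beta$ measures how hard it is to separate state $-1$ from state $0$. The quantity $Q$ is small if the strength of the evidence for $\theta$ is spread over many values. The quantity $V$ is small if data from the states $\theta\ge1$ favour $0$ over $-1$.

\begin{lemma}[Exclusion criterion]\label{lem:exclusion}
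For every shadowed game there is $c_0>0$ with the following property. If an experiment as above satisfies
\begin{equation}\label{eq:criterion}
\beta>0\qquad\text{and}\qquad(H+Q+V)\,h\le c_0\beta^2,
\end{equation}
then in every extended equilibrium $\supp\pi_i=\{-1,0\}$ for all $i$, and
\begin{equation}\label{eq:distance}
\E_\theta D(\sigma(s))\le\frac{2C_0}{\gamma}\cdot\frac{hV}{\beta}\qquad(\theta\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Put $C_1=8C_0/(1-e^{-\alpha})$ and $c_0=\gamma^2/(4C_1)$. The set $F=\{P_0\ge P_{-1}\}$ has $P_0(F)\ge1-h$ and $P_{-1}(F)\le h$, so $\beta\le h$. Hence \eqref{eq:criterion} gives $H\le c_0\beta\le\gamma\beta/2\le h/2$. Fix an extended equilibrium.

\medskip
{\bf Every player has substantial regret.}
By \eqref{eq:faith}, $\ER_j^*\le(h+H)/2\le h$ for all $j$. Thus $\E_0f(\sigma(s))\le Nh$. By Markov's inequality, the set $F=\{s:f(\sigma(s))\le\gamma\}$ has $P_0(F)\ge1-Mh$, so $P_{-1}(F)\ge\beta$. Now \eqref{eq:gamma} gives
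\begin{equation}\label{eq:floor}
\ER_j^*\ge\ER_j(-1)\ge\gamma\beta\qquad\text{for all } j.
\end{equation}

{\bf The states $-1$ and $0$ are in every support.}
Combining \eqref{eq:faith} and \eqref{eq:floor}, we get $\gamma\beta\le h\sqrt{\pi_j(-1)\pi_j(0)}+H$. With $\kappa=\gamma\beta/(2h)\le1/2$, it follows that
\begin{equation}\label{eq:kappa}
\pi_j(-1)\ge\kappa^2,\qquad\pi_j(0)\ge\kappa^2\qquad\text{for all } j.
\end{equation}

{\bf No other state is in any support.}
Choose a player $i$ and a state $\theta\ge1$ which jointly maximize $\lambda=\pi_i(\theta)/\pi_i(0)$. Suppose that $\lambda>0$. At signals with $P_\theta(s)>0$ define
\[
z=\lambda\frac{P_\theta(s)}{P_0(s)},\qquad
v=\frac{P_{-1}(s)}{\kappa^2P_0(s)},\qquad
u=\sum_{\eta\ge1,\ \eta\ne\theta}\frac{P_\eta(s)}{P_\theta(s)} .
\]
Apply \eqref{eq:point} to state $0$ and each player $j$. By \eqref{eq:kappa} and the maximality of $\lambda$,
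\begin{equation}\label{eq:low}
f(\sigma(s))\le v+z(1+u).
\end{equation}
Next apply \eqref{eq:point} to state $\theta$ and player $i$. Since $\pi_i(\eta)\le\pi_i(\theta)$ for all $\eta\ge1$,
\begin{equation}\label{eq:high}
r_i(\sigma(s);\theta)\le\frac{1+v}{z}+u.
\end{equation}
We claim that
\begin{equation}\label{eq:window}
r_i(\sigma(s);\theta)\le4C_0\Big(e^{-\alpha|\log z|}+v^\alpha+\min\{1,u\}\Big).
\end{equation}
This is trivial if $u\ge1$ or $v\ge1$, so assume $u,v<1$. If $z\le1$, then \eqref{eq:loj} and \eqref{eq:low} bound the regret by $2C_0(v+2z)^\alpha\le2C_0v^\alpha+4C_0z^\alpha$. If $z>1$, then \eqref{eq:high} bounds it by $2z^{-\alpha}+u$. This proves the claim.

Now take expectations under $P_\theta$. Splitting the range of $\log z$ into unit intervals gives
\[
\E_\theta\,e^{-\alpha|\log z|}\le\frac{2Q}{1-e^{-\alpha}},
\]
whatever the value of $\lambda$ is. Next, $\E_\theta v^\alpha\le V/\kappa$, because $2\alpha\le1$. Finally, $\min\{1,u\}\le\sum_{\eta\ge1,\eta\ne\theta}\sqrt{P_\eta/P_\theta}$, which has expectation at most $H$. Therefore
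\[
\ER_i(\theta)\le\frac{C_1(H+Q+V)}{\kappa}=\frac{2C_1(H+Q+V)h}{\gamma\beta}\le\frac{\gamma\beta}2 .
\]
By \eqref{eq:floor} this is less than $\ER_i^*$, which contradicts (E2). Hence $\lambda=0$, and all supports equal $\{-1,0\}$.

With these supports, \eqref{eq:point} gives $f(\sigma(s))\le v$ whenever $P_0(s)>0$. So $\E_\theta D(\sigma(s))\le C_0V/\kappa$ for every $\theta\ge1$, which is \eqref{eq:distance}.
\end{proof}

It remains to check the criterion for coins.

\begin{proof}[Proof of Theorem~\ref{thm:disbelief}]
Assume $\delta\le p_0/2$. The constants below depend on the game and on $p_0,\dots,p_{K-2}$, but not on $\delta$ or $T$. By \eqref{eq:coin},
\[
h\le\frac4{T\delta^2},\qquad H=O(1/T).
\]

{\bf The bound on $Q$.}
Let $Z_t$ be the log-likelihood ratio of $\theta\ge1$ against $0$ after $t$ tosses of the coin $p_\theta$. It is a random walk with $Z_0=0$. Apply the strong Markov property at its first entrance to an interval of length $1$. The expected number of visits to that interval is then at most
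\[
\sum_{t\ge0}\Pr(Z_t\le1)\le\sqrt e\sum_{t\ge0}\E\,e^{-Z_t/2}=\frac{\sqrt e}{1-\rho_{\theta0}}.
\]
Since $t$ is uniform on $T$ values, $Q=O(1/T)$.

\medskip
{\bf The bound on $V$.}
Using $x^\alpha\le1+\alpha(x-1)$, we get for one toss
\[
p_\theta\Big(\frac{p_{-1}}{p_0}\Big)^\alpha+(1-p_\theta)\Big(\frac{1-p_{-1}}{1-p_0}\Big)^\alpha\le1-\alpha\delta\,\frac{p_\theta-p_0}{p_0(1-p_0)} .
\]
Here $p_\theta>p_0$. Summing the geometric series over $t$ gives $V=O(1/(T\delta))$. Altogether, $H+Q+V\le C_2/(T\delta)$ for some constant $C_2$.

\medskip
{\bf The bound on $\beta$.}
Let $n=\lceil8M/\delta^2\rceil\le9M/\delta^2$, and suppose $T\ge n$. Take $F$ with $P_0(F)\ge1-Mh$, and let $F'=F\cap\{t<n\}$. Since $Mh\le n/(2T)$, we have $P_0(F')\ge n/(2T)$. Moreover,
\[
\sum_{s:\,t<n}\frac{P_0(s)^2}{P_{-1}(s)}=\frac1T\sum_{t<n}\Big(1+\frac{\delta^2}{p_{-1}(1-p_{-1})}\Big)^t\le\frac{Bn}T,
\qquad B=\exp\frac{16M}{p_0(1-p_0)} .
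\]
By the Cauchy--Schwarz inequality, $P_0(F')^2\le P_{-1}(F')\,Bn/T$. Hence
\[
\beta\ge\frac n{4BT}\ge\frac2{BT\delta^2}.
\]

We have shown that $(H+Q+V)h\le4C_2/(T^2\delta^3)$ and $\beta^2\ge4/(B^2T^2\delta^4)$. So \eqref{eq:criterion} holds once $\delta\le c_0/(C_2B^2)$. Since $h/\beta\le2B$, Lemma~\ref{lem:exclusion} gives both conclusions.
\end{proof}

By \eqref{eq:faith}, play in the true state approaches the set of its Nash equilibria as the error tends to $0$. For generic games, no Nash equilibrium can be dropped from this prediction without knowing the other states.

\begin{corollary}[Selection by refuted states]\label{cor:selection}
Let $\Gamma$ be a finite game in which every player has at least two actions. Let $x^*$ be a pure Nash equilibrium of $\Gamma$, or a regular one in the sense of \cite{Harsanyi}. Then there are a three-state game $G$ whose state $1$ is $\Gamma$, and three fixed coins, such that the following holds for all large $T$. In every extended equilibrium of $G^{\mathcal C_T}$, all players give state $1$ probability $0$, and
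\[
\E_1\dist(\sigma(s),x^*)=O(1/T).
\]
\end{corollary}

\begin{proof}
Let state $0$ be a game on the same action sets whose only Nash equilibrium is $x^*$. For pure $x^*$, make each $x_i^*$ strictly dominant. For regular $x^*$, the support sizes $k_i$ satisfy $k_i-1\le\sum_{j\ne i}(k_j-1)$ for all $i$ \cite[Lemma A.2]{RSY}. By a theorem of Kreps \cite{Kreps}, every profile satisfying these inequalities is the unique equilibrium of some game (see also \cite[Section 3]{RSY}). Actions outside the supports can be made strictly dominated.

In state $-1$, give each player a strictly dominant action $b_i$ with $x_i^*(b_i)<1$. Then (S1) and (S2) hold, and Theorem~\ref{thm:disbelief} applies.
\end{proof}

\begin{remark}
In almost every game all equilibria are regular \cite{Harsanyi}, so each of them can be selected. A pure $x^*$ may be Pareto dominated by a strict equilibrium, and may even consist of weakly dominated actions.
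\end{remark}

\section{The price of precision}

The allies failed because their forecaster had many ways of saying the same thing. We now determine how many signals such a failure needs.

\begin{definition}[Miss probability]
Fix a game $G$, a state called $1$, and a strict Nash equilibrium $\underline a$ of that state. The \emph{miss probability} of a profile $\sigma$ in $G^{\mathcal E}$ is
\[
\E_1\Big[1-\prod_i\sigma_i(s)(a_i)\Big].
\]
Let $\Miss(\mathcal E)$ be its minimum over the extended equilibria. Let $\Miss(m,\varepsilon)$ be the supremum of $\Miss(\mathcal E)$ over experiments with at most $m$ signals and error at most $\varepsilon$.
\end{definition}

\begin{theorem}[Price of Precision]\label{thm:price}
The positive constants $C$, $c$ and $m_0$ below depend only on $G$ and $\underline a$.
\begin{enumerate}
\item[(a)] For every game, $\Miss(m,\varepsilon)\le Cm\varepsilon$. If $K=2$, then $\Miss(m,\varepsilon)\le C\sqrt m\,\varepsilon$. If $N=1$, then $\Miss(m,\varepsilon)\le C\varepsilon$.
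\item[(b)] For every shadowed game with $\underline a\notin\NE(0)$, all $m\ge m_0$ and all $\varepsilon>0$,
\[
\Miss(m,\varepsilon)\ge c\min\{1,m\varepsilon\}.
\]
\item[(c)] There is a game with two players, two actions each and two states, with a strict equilibrium $\underline a$ of state $1$, such that for all $m\ge7$ and $\varepsilon>0$,
\[
\Miss(m,\varepsilon)\ge c\min\{1,\sqrt m\,\varepsilon\}.
\]
\end{enumerate}
\end{theorem}

Part (b) applies to (March, March) in all games near that of the two allies, for every $K\ge3$.

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Fix an experiment with $m$ signals and error $\varepsilon$. Choose $g\in(0,1]$ such that every unilateral pure deviation from $\underline a$ loses at least $g$ in state $1$. If $N=1$, then \eqref{eq:faith} bounds the miss probability by $\varepsilon/(2g)$.

In general, put $\tau=g/(4N)$ and $y_i(s)=1-\sigma_i(s)(a_i)$. Suppose that $y_j(s)\le\tau$ for all $j\ne i$. Then in state $1$ the action $a_i$ beats every other action against $\sigma_{-i}(s)$ by at least $g-2N\tau=g/2$. Hence
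\begin{equation}\label{eq:gap}
r_i(\sigma(s);1)\ge\frac g2\,y_i(s).
\end{equation}
For a set $W\subseteq S$, to be chosen below, consider the nonempty compact convex set
\[
\Sigma_W=\{\sigma:\ y_j(s)\le\tau\text{ for all } j \text{ and all } s\in W\}.
\]
Let $\mathcal B_i(\sigma)$ consist of the strategies which minimize $\ER_i^*$ against $\sigma_{-i}$, among all strategies of player $i$. The correspondence $\mathcal B=\prod_i\mathcal B_i$ has nonempty convex values and a closed graph.

Suppose that $\mathcal B$ maps $\Sigma_W$ into itself. Then Kakutani's theorem gives a fixed point in $\Sigma_W$, and this is an extended equilibrium with suitable priors. By \eqref{eq:gap} and \eqref{eq:faith}, it satisfies $\sum_{s\in W}P_1(s)y_i(s)\le\varepsilon/g$ for each $i$. Thus
\begin{equation}\label{eq:miss}
\Miss(\mathcal E)\le P_1(S\setminus W)+N\varepsilon/g .
\end{equation}

It remains to choose $W$ and check invariance. Fix a profile in $\Sigma_W$ and replace the strategy of player $i$ by an element of $\mathcal B_i$. Let $\pi_i$ be a prior with which the new strategy satisfies (E1) and (E2). We must show that $y_i(s)\le\tau$ on $W$. By \eqref{eq:gap},
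\begin{equation}\label{eq:tremble}
P_1(s)\,y_i(s)\le\frac2g\,\ER_i^*\qquad(s\in W).
\end{equation}

{\bf Any number of states.}
Take $W=\{s:P_1(s)>\varepsilon/(g\tau)\}$. Since $\ER_i^*\le\varepsilon/2$, inequality \eqref{eq:tremble} gives $y_i(s)\le\tau$ on $W$. Also $P_1(S\setminus W)\le m\varepsilon/(g\tau)$, so \eqref{eq:miss} gives the first bound.

\medskip
{\bf Two states.}
Let $\Theta=\{0,1\}$ and $C_3=(2/g)^{3/2}/\tau$. Take
\[
W=\Big\{s:\ P_1(s)^2>C_3\,\varepsilon\sqrt{P_0(s)P_1(s)}\Big\}.
\]
Suppose that $s\in W$ and $y_i(s)>0$. An action other than $a_i$ loses at least $g/2$ in state $1$ and gains at most $1$ in state $0$. So (E1) requires $\pi_i(1)P_1(s)\,g/2\le P_0(s)$. By \eqref{eq:faith},
\[
\ER_i^*\le\varepsilon\sqrt{\pi_i(1)}\le\varepsilon\sqrt{\frac{2P_0(s)}{gP_1(s)}} .
\]
Together with \eqref{eq:tremble} and the definition of $W$, this gives $y_i(s)\le\tau$. Finally,
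\begin{equation}\label{eq:quarter}
P_1(S\setminus W)\le\sqrt{C_3\varepsilon}\,\sum_s\big(P_0(s)P_1(s)\big)^{1/4}\le\sqrt{C_3m}\;\varepsilon,
\end{equation}
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

The proof also shows that the failure to coordinate under coin data needs both a third state and a varying sample size.

\begin{corollary}[When coins suffice]
Fix a game, distinct biases in $(0,1)$, and a strict Nash equilibrium of state $1$.
\begin{enumerate}
\item[(i)] If $K=2$, then $\Miss(\mathcal C_T)=O(1/T)$.
\item[(ii)] For any $K$, if the signal is the number of heads in exactly $t$ tosses, then the least miss probability is exponentially small in $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the error is $O(1/T)$, and the sum in \eqref{eq:quarter} is at most $T^{-1/2}\sum_{t\ge0}(t+1)\rho_{01}^{t/2}=O(T^{-1/2})$. Now apply \eqref{eq:miss}. In (ii), there are $t+1$ signals and the error is $\sum_{\{\theta,\eta\}}\rho_{\theta\eta}^t$, so Theorem~\ref{thm:price}(a) applies.
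\end{proof}

\subsection{Lower bounds}

The next lemma reduces the task to finding experiments with a constant miss probability.

\begin{lemma}[Dilution]\label{lem:dilution}
For $\mu\in(0,1]$, let $\mathcal E_\mu$ run $\mathcal E$ with probability $\mu$, and otherwise announce the state by one of $K$ new signals. Then $\varepsilon(\mathcal E_\mu)=\mu\,\varepsilon(\mathcal E)$ and $\Miss(\mathcal E_\mu)\ge\mu\,\Miss(\mathcal E)$.
\end{lemma}

\begin{proof}
The new signals add nothing to the overlaps, which gives the first statement. Restrict an extended equilibrium for $\mathcal E_\mu$ to the old signals, and keep its priors. Condition (E1) is unchanged. If $\pi_i(\theta)>0$, then by (E1) the announcement of $\theta$ adds nothing to the regret of player $i$. So for every $\eta$,
\[
\mu\,\ER_i^{\mathcal E}(\theta)=\ER_i^{\mathcal E_\mu}(\theta)\ge\ER_i^{\mathcal E_\mu}(\eta)\ge\mu\,\ER_i^{\mathcal E}(\eta).
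\]
Hence the restriction is an extended equilibrium for $\mathcal E$, and the second statement follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Let $M$ and $c_0$ be as in Lemma~\ref{lem:exclusion}. For a large integer $n$, put $w=2M(K-1)/(c_0n)$. The signals are $*$, $s_{-1}$, $s_0$, and the pairs $(\theta,j)$ with $\theta\ge1$ and $1\le j\le n$. Set
\[
P_\theta(\theta,j)=\frac1n,\qquad P_0(\theta,j)=\frac{4^{-j}}n,\qquad P_0(*)=4M^2w,\qquad P_{-1}(*)=w .
\]
Put the remaining mass of $P_0$ on $s_0$ and that of $P_{-1}$ on $s_{-1}$. These masses are positive for large $n$. All other probabilities are $0$.

Here $h=2Mw$, so $P_0(*)>Mh$. Every set in the definition of $\beta$ therefore contains $*$, and $\beta\ge w$. Further, $V=0$ and $H\le(K-2)/n$. Also $Q=1/n$, because $\log4>1$. Hence
\[
(H+Q+V)\,h\le\frac{2M(K-1)w}n=c_0w^2\le c_0\beta^2 .
\]
By Lemma~\ref{lem:exclusion}, every extended equilibrium has $\sigma(1,j)\in\NE(0)$ for all $j$. The set $\NE(0)$ is compact and does not contain $\underline a$. So its elements give $\underline a$ probability at most $1-c'$ for some $c'>0$, and $\Miss(\mathcal E)\ge c'$.

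This experiment has $(K-2)n+3$ signals and error at most $C_4/n$, for a constant $C_4$. Given a large $m$, choose $n=\lfloor(m-3-K)/(K-2)\rfloor$. Lemma~\ref{lem:dilution} with $\mu=\min\{1,\varepsilon n/C_4\}$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(c)]
Player 1 chooses a row, In or Out. Player 2 chooses a column, Yes or No. The utilities are
\[
U_1(\cdot\,;0)=U_1(\cdot\,;1)=\begin{bmatrix}1&0\\1/2&1/2\end{bmatrix},\qquad
U_2(\cdot\,;0)=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
U_2(\cdot\,;1)=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
The profile $\underline a=(\text{In},\text{Yes})$ is a strict equilibrium of state $1$. For $n\ge4$, use the signals $0,1,\dots,n$, with
\[
P_1(j)=\frac1n,\qquad P_0(j)=\frac{2+j/n}{n^2}\qquad(1\le j\le n).
\]
The remaining mass of $P_0$ is on signal $0$. The error is at most $\sqrt{3/n}$.

Fix an extended equilibrium, and let $x_j$ and $y_j$ be the probabilities of In and Yes at signal $j\ge1$. The utility of Player 1 does not depend on the state, so (E1) and (E2) give $\ER_1^*=0$. Hence $x_j>0$ implies $y_j\ge1/2$. The regrets of Player 2 at signal $j$ are $x_jy_j$ in state $0$ and $x_j(1-y_j)$ in state $1$.

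If all $x_j$ vanish, the miss probability is $1$. Otherwise, at each $j$ with $x_j>0$, condition (E1) gives
\[
\pi_2(1)P_1(j)\ge\pi_2(0)P_0(j),
\]
with $y_j=1$ unless equality holds. In particular $\pi_2(1)>0$. The likelihood ratios are distinct, so equality holds for at most one $j$. Using (E2), we get
\[
\frac1{n^2}\sum_{j=1}^nx_j\le\ER_2(0)\le\ER_2(1)\le\frac1{2n}.
\]
So in state $1$, Player 1 chooses In with probability at most $1/2$. Thus $\Miss(\mathcal E)\ge1/2$. Take $n=m-3$, and apply Lemma~\ref{lem:dilution} with $\mu=\min\{1,\varepsilon\sqrt{n/3}\}$.
\end{proof}

\begin{remark}
In this game Player 2 is indifferent after Out, as she would be in any sequential game where Out ends the play. So, unlike part (b), part (c) is not proved for an open set of normal form games. We do not know the rate for generic two-state games.
\end{remark}

\section{Relation to other frameworks}

\paragraph{Bayesian games with public data:}
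Let the players have fixed priors of full support, common or not. There is $c>0$ such that $\underline a$ is an equilibrium at every signal with $P_\eta(s)\le cP_1(s)$ for all $\eta\ne1$. The other signals have $P_1$-probability at most $\varepsilon/\sqrt c$, and any Nash equilibrium for the posteriors can be played there. So some Bayesian equilibrium has miss probability $O(\varepsilon)$, for any number of signals. This is an elementary case of the continuity under common belief studied by Monderer and Samet \cite{MS}. The factors $\sqrt m$ and $m$ arise only because the priors are emergent.

\paragraph{Selection by private information:}
Unlikely states are known to select equilibria through higher-order beliefs \cite{Rubinstein,CvD,KM,WY}, also with non-common priors \cite{OT} and in identical interest games \cite{Potential}. The device of adding states with dominant actions comes from this literature, and Corollary~\ref{cor:selection} is in the spirit of the theorem of Weinstein and Yildiz \cite{WY}. Those constructions rely on private information, while our players all see the same signal. The conclusions also differ. In the Calm game, (March, March) is strictly risk dominant, and so it is robust to all small common-prior perturbations in the sense of Kajii and Morris \cite{KM}. Yet the allies never play it in calm weather.

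\paragraph{Minimax regret with one decision maker:}
Minimax regret rules can ignore relevant data \cite{Parmigiani,Stoye}. More recently, Che, Li and Luo \cite{CLL} showed that learning remains incomplete when Nature chooses nearly uninformative signals, although their agent does learn under any fixed informative process. In our setting the experiment is known and its error tends to $0$ in all states. A single player's regret then vanishes by \eqref{eq:faith}, so the loss found here is strategic.

\paragraph{Origins of the tools:}
The bound on $\beta$ is the classical two-point method with a $\chi^2$ estimate \cite[Chapter 2]{Tsybakov}. Treating equilibria as fixed points of minimax-regret best replies goes back to Hyafil and Boutilier \cite{HB}; the upper bounds add the invariant set $\Sigma_W$. The game in Theorem~\ref{thm:price}(c) unravels in a way reminiscent of Akerlof's market \cite{Akerlof}: Player 2 wants to refuse the weakest cases brought to her, and Player 1 does not bring cases which will be refused.

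\section{Conclusion}

The support of size two guaranteed by ``No Fictional Faith'' is the best possible, even under arbitrarily accurate public data. In shadowed games, suitable data leave every player certain that the true state is impossible. No player can gain much by acting alone, although all may gain a great deal by acting together.

In the worst case, the damage is governed by the number of signals together with their accuracy. Strict equilibria remain attainable when $m\varepsilon$ is small, or when $\sqrt m\,\varepsilon$ is small for two states, and neither condition can be weakened in general. A forecaster who advises such players may therefore serve them better by reporting less.

\end{document}
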